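\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\overline{\mathbb{P}}}
\newcommand{\Em}{\overline{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\eps}{\varepsilon}

\title{Thompson Sampling with Queued Feedback:\\ The Exact Price of First-In-First-Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Thompson sampling in Bernoulli bandits whose rewards must pass through an overloaded queue, so that delays are dependent and grow linearly with time. We find the exact asymptotic regret and show that it is decided by the order of service. If every arm receives a fixed fraction of its fair share of service, unmodified Thompson sampling attains the Lai--Robbins constant at any load. This covers the queueing model left open by Wu and Wager, as well as a shared queue served in random order. If a shared queue with load $\gamma>1$ is served first-in-first-out, the constant in the expected regret is exactly $\gamma$ times the Lai--Robbins constant. This happens although no reward is lost, and although the realized regret remains optimal in probability. A one-line change to the algorithm removes the factor $\gamma$. Delay alone can therefore make Thompson sampling suboptimal by an arbitrarily large factor in the leading term.
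\end{abstract}

\section{Introduction}

In many sequential experiments, rewards are late because a resource of limited capacity has to produce them. A laboratory must run an assay, or a human rater must score a response. If cases arrive faster than they can be processed, a queue builds up. The resulting delays are strongly dependent, may be influenced by the agent's actions, and grow in proportion to the elapsed time.

\citet{wuwager} proved that Thompson sampling \citep{thompson} has logarithmic regret under arbitrary i.i.d.\ delays, with no change to the algorithm. They also introduced a queue-based delay model, observed good performance in simulations, and left its analysis open. The underlying question is whether Thompson sampling can be run unchanged whenever the timing of feedback carries no information about the rewards.

We answer this question for queues by computing the limit of $R_T/\log T$, where $R_T$ is the expected regret. Let $C^*$ be the optimal constant of \citet{lairobbins} for the problem without delays. In the model of Wu and Wager, and under every mechanism that meets a weak fairness condition, the limit is $C^*$ however slow the service is.

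Our main result is that this fails for the most familiar mechanism: one queue for all arms, served first-in-first-out (FIFO). If a reward takes $\gamma>1$ rounds to process on average, the limit is exactly $\gamma C^*$. The loss is avoidable, and it disappears after a small change to either the server or the algorithm; see Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{|lcl|}
\hline
Feedback mechanism & $\lim R_T/\log T$ & Reference\\
\hline
One queue per arm, any service rates & $C^*$ & Theorem~\ref{thm:fair}\\
Shared queue, random order & $C^*$ & Theorem~\ref{thm:fair}\\
Shared queue, FIFO & $\gamma C^*$ & Theorem~\ref{thm:fifo}\\
Shared queue, FIFO with a fraction $\eps>0$ of random service & $C^*$ & Theorem~\ref{thm:fair}\\
Shared queue, FIFO, algorithm caps its backlog & $C^*$ & Theorem~\ref{thm:cap}\\
\hline
\end{tabular}
\caption{Regret of Thompson sampling under queued feedback.}
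\label{tab}
\end{table}

\subsection{Related Work}

Without delays, Thompson sampling attains $C^*$ \citep{kkm,ag17}. Its empirical robustness to delay was noted by \citet{chapelle}. For i.i.d.\ delays, \citet{lancewicki} and \citet{wuwager} give bounds in terms of delay quantiles. For more general delays, \citet{joulani} and \citet{schlisselberg} give bounds for other algorithms in terms of the number of outstanding observations. In an overloaded queue the total number outstanding is of order $T$, so these bounds do not yield logarithmic regret.

The closest result we know is due to \citet{ko1}. They prove that Gaussian Thompson sampling keeps its almost sure regret constant under batched feedback, provided the batch starting at time $t$ has length at most $t^{1-\eps}$. This excludes delays proportional to $t$, which are our subject. \citet{ko2} and \citet{karbasi} study batches that the agent chooses itself. Queueing bandits \citep{krishnasamy} are a different problem, in which the arms are servers and the objective is queue length.

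\citet{fg22} show for Gaussian rewards that, without delays, the typical and the expected regret of Thompson sampling have the same constant. Under FIFO service we find that they differ. \citet{fg21} exhibit heavy regret tails caused by underestimating the best arm, whereas the excess here comes from lucky streaks of an inferior arm. To our knowledge, ours is the first proof that lossless, reward-independent delays can change the leading constant of Thompson sampling.

\section{Problem Setup and Background}

There are $K\ge2$ Bernoulli arms with means $1>\mu_1>\mu_2\ge\dots\ge\mu_K>0$ and gaps $\Delta_i=\mu_1-\mu_i$. In round $t$ the agent pulls an arm $a_t$, and this pull becomes \emph{pending}. At the end of the round a mechanism releases some of the pending pulls, and the agent sees their arms and rewards. The mechanism may be random and may depend on the past, but it does not look at unreleased rewards.

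We may therefore generate rewards when they are released. Let $X_{i,k}$ be the $k$-th released reward of arm $i$. The entries of the array $X$ are independent Bernoulli($\mu_i$) variables, independent of the randomization used by the agent and the mechanism. Let $\F_t$ be generated by the actions, releases and released rewards up to the end of round $t$. Conditioning on $X$ in addition to the past does not change the law of the next action or release, and we often do so.

Let $m_t(i)$ be the number of pulls of arm $i$ up to round $t$. We write
\[
\widehat R_T=\sum_i\Delta_i m_T(i),\qquad R_T=\E\widehat R_T,\qquad C^*=\sum_{i\ge2}\frac{\Delta_i}{\kl(\mu_i,\mu_1)},
\]
where $\kl$ is the Bernoulli Kullback--Leibler divergence. By \citet{lairobbins}, a policy with regret $T^{o(1)}$ on all such instances has $\liminf R_T/\log T\ge C^*$. This also holds with delays, since an agent without delays can simulate the mechanism.

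We repeatedly use the following standard bounds. Consider adapted indicators, counted from some stopping time on. Let $N_t$ be their running sum and $\bar N_t$ the running sum of their conditional probabilities. Then for $x>0$,
\begin{equation}\label{eq:count}
\Pb(\exists t: N_t\le x,\ \bar N_t\ge4x)\le e^{-x},\qquad
\Pb(\exists t: N_t\ge x,\ \bar N_t\le x/4)\le e^{-x/2}.
\end{equation}
Both follow from the maximal inequality for the supermartingales $\exp(\pm N_t-(e^{\pm1}-1)\bar N_t)$.

\subsection{Thompson Sampling under Delay}

Each arm starts with a uniform prior. In every round the agent draws one sample from each arm's posterior given the released rewards, and pulls the arm with the largest sample.

We record some facts about the posterior of a single arm with mean $\mu$ and rewards $X_1,X_2,\dots$. Put $S_k=X_1+\dots+X_k$ and $\hat\mu_k=S_k/k$. Let $f_k(s,x)=\Pb(\mathrm{Bin}(k,x)=s)$, so that
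\[
e^{-k\kl(s/k,x)}/(k+1)\le f_k(s,x)\le e^{-k\kl(s/k,x)}.
\]
After $k$ observations, the posterior mass above $x$ is $Q_k(x)=\sum_{s\le S_k}f_{k+1}(s,x)$. It follows that
\begin{equation}\label{eq:tails}
\begin{aligned}
&Q_k(x)\ge(1-x)f_k(S_k,x)\quad\text{and}\quad Q_k(x)\ge(1-x)^{k+1}&&\text{always},\\
&Q_k(x)\le \textstyle\sum_{s\le S_k}f_k(s,x)\le e^{-k\kl(\hat\mu_k,x)}&&\text{if }\hat\mu_k\le x,\\
&1-Q_k(x)\le e^{-k\kl(\hat\mu_k,x)}\quad\text{and}\quad Q_k(x)\ge(1-x)/2&&\text{if }\hat\mu_k\ge x.
\end{aligned}
\end{equation}
Throughout, $y=\mu_1$ and $q_k=Q_k(y)$. The binomial formula also gives $Q_k(y\pm\delta)=q_ke^{O((k+1)\delta)}$ for small $\delta$. For a suboptimal arm, put $\kappa=\kl(\mu,y)$. For every $\kappa'<\kappa$ there is $c>0$ such that
\begin{equation}\label{eq:lln}
-k^{-1}\log q_k\to\kappa\ \text{ a.s.},\qquad \Pb(q_k>e^{-\kappa'k})\le e^{-ck}.
\end{equation}

Let $\Pm$ be the law under which the mean of this one arm is first drawn uniformly from $[0,1]$, with everything else, including $y$, unchanged. Under $\Pm$, the sum $S_k$ is uniform on $\{0,\dots,k\}$ and $(q_k)$ is a martingale. On the first $k$ rewards,
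\begin{equation}\label{eq:density}
d\Pb/d\Pm=(k+1)f_k(S_k,\mu)\le k+1.
\end{equation}
Finally, let $\pi_k=(S_k+1)/(k+2)$ be the posterior mean, and let $\pi_k^+\ge y$ be the mean of the posterior conditioned to exceed $y$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
\frac{q_{k+1}}{q_k}=\Big(\frac{\pi_k^+}{\pi_k}\Big)^{X_{k+1}}\Big(\frac{1-\pi_k^+}{1-\pi_k}\Big)^{1-X_{k+1}}.
\end{equation}
If $\hat\mu_k\le y-\eps$, the posterior log-density has slope at most $-4\eps k$ on $[y,1)$, so $\pi_k^+=y+O(1/k)$.

\section{Theoretical Results}

We consider two classes of mechanisms.
\begin{itemize}
\item \textbf{Assumption 1 (fair service).} There is $\lambda>0$ with the following property. If an arm has $x$ pending pulls after the action of round $t$, then, conditionally on everything so far, at least one of them is released in that round with probability at least $\lambda x/t$.
\item \textbf{Assumption 2 (shared FIFO queue).} The service times $W_1,W_2,\dots$ are i.i.d.\ positive integers, independent of the rewards and of the agent's randomization. They have a finite exponential moment and mean $\gamma>1$. The pull of round $s$ is released at the end of round $A_s=W_1+\dots+W_s$.
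\end{itemize}
In addition to $m_t(i)$, we use the notation
\begin{align*}
&n_t(i)=\text{number of pulls of arm $i$ released by the end of round $t$},\\
&I_t(i)=m_t(i)-n_t(i),\qquad p_t(i)=\Pb(a_{t+1}=i\mid\F_t).
\end{align*}
Most arguments concern one fixed suboptimal arm. We then drop the index $i$, and ``pull'' means a pull of that arm. A pull made in round $t+1$ has \emph{origin} $n_t$ and \emph{backlog} $I_t$. We fix $y_0\in(\mu_2,\mu_1)$. Unless we say otherwise, positive constants $c,C$ may depend on the instance, the mechanism and any parameters fixed earlier.

\subsection{Fair-service case}

\begin{theo}\label{thm:fair}
Under Assumption 1, Thompson sampling satisfies $\lim_{T\to\infty}R_T/\log T=C^*$.
\end{theo}

In the model of \citet{wuwager}, each arm has its own queue with exponential clearing times, of rate $\lambda_i$ say. An arm with a pending pull then sees a release in the current round with probability at least $1-e^{-\lambda_i}$. Since $x\le t$, Assumption 1 holds, and Theorem~\ref{thm:fair} settles that model with the optimal constant.

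Next consider a single server that completes one job per round with probability $1/\gamma$. Suppose that it serves a uniformly chosen pending pull with probability $\eps$, and the oldest one otherwise. For every $\eps>0$, Assumption 1 holds with $\lambda=\eps/\gamma$. For $\eps=0$, Assumption 2 holds instead.

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
We show that $\E m_T/\log T\to1/\kappa$ for each suboptimal arm. The first lemma removes the interaction between arms.

\begin{lemm}\label{lem:reduce}
Under Assumption 1 or 2 there is $\eta\in(0,1)$ with the following property. For all large $t$ there is an event $E_t$ of probability at least $1-t^{-1-\eta}$ on which, for every $s\ge t$ and every suboptimal arm:
\begin{enumerate}
\item[(a)] $n_s\ge\eta\log t$;
\item[(b)] if $n_s\le t^\eta$, then $|p_s/q_{n_s}-1|\le t^{-\eta}$;
\item[(c)] if $n_s\ge\log^2t$, then $p_s\le t^{-3}$;
\item[(d)] the arm's posterior mean at time $s$ is smaller than that of arm 1.
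\end{enumerate}
\end{lemm}
\begin{proof}See Appendix~\ref{app:reduce}.\end{proof}

Fix $\eps\in(0,1)$ and put $k_\pm=\lceil(1\pm\eps)\log T/\kappa\rceil$. By \eqref{eq:lln}, with probability tending to one, $q_k\ge T^{-1+\eps/2}$ for all $k\le k_-$. If also $E_{\lceil T/2\rceil}$ holds and $m_T\le k_-$, then $\sum_{t<T}p_t\ge T^{\eps/2}/5$. Hence \eqref{eq:count} gives, under either assumption,
\begin{equation}\label{eq:lower}
\Pb(m_T>k_-)\to1.
\end{equation}
This proves the lower bound.

For the upper bound, call $t$ \emph{regular} if $t\ge8$ and $|p_t/q_{n_t}-1|\le1/\log t$. In particular, $q_{n_t}/2\le p_t\le2q_{n_t}$ for regular $t$. Call $t$ \emph{settled} if $n_t\le\log^2t$ and every integer in $[t/4,t]$ is regular. A pull in round $t+1$ is settled if $t$ is. By Lemma~\ref{lem:reduce}, an unsettled pull occurs in round $t+1$ with probability $O(t^{-1-\eta})$. The expected number of unsettled pulls is therefore finite.

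Let $Z_k$ be the number of settled pulls with origin $k$, and define
\[
r_k=\sup\{tq_k: t\text{ settled},\ n_t=k\},\qquad
D_k=\max_{0\le j\le k}e^{(k-j)^{1/10}}\,\frac{q_k}{q_j},
\]
with $\sup\emptyset=0$. The variable $D_k$ measures how much a lucky streak has inflated $q_k$.

\begin{lemm}\label{lem:D}
$\sup_k\E D_k^{0.9}<\infty$.
\end{lemm}
\begin{proof}See Appendix~\ref{app:D}.\end{proof}

\begin{lemm}\label{lem:Z}
Under Assumption 1, $\sup_k\E r_k^{0.9}<\infty$ and $\sup_k\E Z_k^{5/4}<\infty$.
\end{lemm}
\begin{proof}See Appendix~\ref{app:Z}.\end{proof}

Put $\kappa'=\kappa/(1+\eps/2)$. By \eqref{eq:lln} and H\"older's inequality, the expected number of settled pulls up to round $T$ with origin above $k_+$ is at most
\begin{equation}\label{eq:late}
\sum_{k>k_+}\Big(2Te^{-\kappa'k}+\E\big[Z_k;\,q_k>e^{-\kappa'k}\big]\Big)\to0.
\end{equation}
The averages $k^{-1}\sum_{j\le k}Z_j$ are uniformly integrable. It therefore suffices to prove that
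\begin{equation}\label{eq:goalfair}
\Pb\Big(\sum_{j\le k}Z_j>(1+3\eps)k\Big)\to0.
\end{equation}

Let $\sigma$ be the round of the $\lceil(1+\eps)k\rceil$-th settled pull, and let $j_0$ be its origin. After round $\sigma$, and as long as at most $k$ pulls have been released, the arm has at least $\eps k$ pending pulls. A release in round $t$ then has probability at least $\lambda\eps k/t$. By \eqref{eq:count}, there is an integer $\Gamma'=\Gamma'(\eps)$ such that $\Pb(\sigma<\infty,\ n_{\Gamma'\sigma}\le k)\le e^{-k}$. Up to this error, the event in \eqref{eq:goalfair} forces at least $\eps k$ settled pulls with origin at most $k$ during rounds $(\sigma,\Gamma'\sigma]$.

By the two lemmas, with probability tending to one, $D_j\le k^2$, $r_j\le k^2$ and $Z_j\le k^{0.85}$ for all $j\le k$. The origins in $[j_0,j_0+k^{0.1}]$ then account for $o(k)$ settled pulls. Every later origin $j\le k$ has $q_j\le k^2e^{-k^{0.01}}q_{j_0}$, while $\sigma\le2k^2/q_{j_0}$. The conditional probabilities of settled pulls with these origins thus sum to at most $4\Gamma'k^4e^{-k^{0.01}}$ over the window. By \eqref{eq:count}, they number fewer than $\eps k/2$ with probability tending to one. This proves \eqref{eq:goalfair}.
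\end{proof}

\subsection{First-in-first-out case}

\begin{theo}\label{thm:fifo}
Under Assumption 2, Thompson sampling satisfies
\[
\lim_{T\to\infty}\frac{R_T}{\log T}=\gamma\,C^*,
\qquad\text{while}\qquad
\frac{\widehat R_T}{\log T}\to C^*\ \text{ in probability}.
\]
\end{theo}

Thus a fraction $1-1/\gamma$ of the expected regret comes from events of vanishing probability. The effect does not need random service: the theorem applies, with $\gamma=2$, when the reward of round $t$ always arrives in round $2t$.

The factor $\gamma$ arises as follows. Although $q_k$ typically decays exponentially, it is nearly a martingale over short stretches, even under the true law. So when few rewards are pending, revealing them leaves the \emph{expected} pull probability almost unchanged. The server, however, keeps each round's posterior in use for $\gamma$ rounds on average. Each pull made with a short backlog therefore accounts for $\gamma$ pulls in expectation. The surplus lies in rare bursts, during which a lucky streak has raised $q_k$ and all corrective feedback is at the back of the queue. The main difficulty is to control the pulls made with a long backlog.

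\begin{proof}[Proof of Theorem~\ref{thm:fifo}]
Let $A_0=0$ and $B_t=\max\{s:A_s\le t\}$, so that $n_t=m_{B_t}$. Exactly $W_{s+1}$ values of $t$ have $B_t=s$. Since $A_s\ge s$, the variable $W_{s+1}$ is independent of $(\F_s,X)$. Hence, for nonnegative $g_s$ determined by $\F_s$ and $X$,
\begin{equation}\label{eq:dilate}
\E\sum_{t\ge0}g_{B_t}=\gamma\,\E\sum_{s\ge0}g_s,
\end{equation}
and the same holds conditionally on $X$.

Let $\Gamma\ge2\gamma$ be the integer constant of Appendix~\ref{app:reduce}, and let $T'=\lfloor T/\Gamma\rfloor$. We have $p_t=p_{A_s}$ whenever $B_t=s$, and $p_{A_s}$ is determined by $\F_s$ and $X$. Also $\E(A_{T'}-T)^+\to0$. Therefore
\begin{equation}\label{eq:sandwich}
\gamma\sum_{s<T'}\E p_{A_s}-o(1)\le\E m_T\le\gamma\sum_{s<T}\E p_{A_s}.
\end{equation}

Call $t$ \emph{$d$-regular} if every integer $u\in[\Gamma^{-d}t,t]$ is regular and satisfies
\begin{equation}\label{eq:service}
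u/\Gamma\le B_u\le2u/(1+\gamma).
\end{equation}
This is an $\F_t$-measurable property. A pull in round $t+1$ is $d$-regular if $t$ is. The probability that \eqref{eq:service} fails for some $u\ge t$ is at most $Ce^{-ct}$. After decreasing $\eta$, we may assume that on $E_t$ it holds for all $u\ge t$.

For $\beta\le k$ define
\[
w(\beta,k)=\E[q_k\mid X_1,\dots,X_\beta]/q_\beta,
\qquad\text{so that}\qquad
\E[q_{m_s}\mid\F_s]=q_{n_s}w(n_s,m_s).
\]
Let $\beta_k$ be the origin of the $(k+1)$-st pull, whose backlog is then $k-\beta_k$. The next lemma is the core of the proof.

\begin{lemm}\label{lem:long}
Fix $\delta>0$. Let $L_k$ be the event that the $(k+1)$-st pull takes place, is $6$-regular, and has $\delta k\le\beta_k<k-k^{1/3}$. Then
\[
\Pb(L_k)\to0\qquad\text{and}\qquad\sum_{k\le n}\E[w(\beta_k,k);L_k]=o(n).
\]
\end{lemm}
\begin{proof}See Appendix~\ref{app:long}.\end{proof}

Short backlogs are easier. Let $k-k^{1/3}\le\beta\le k$. If $|\hat\mu_\beta-\mu|\le k^{-2/5}$, then $\pi_j=\mu+O(k^{-2/5})$ for all $j\in[\beta,k]$. Each ratio in \eqref{eq:bayes} then has conditional mean $1+O(k^{-2/5})$, and so
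\begin{equation}\label{eq:typical}
w(\beta,k)=1+O(k^{-1/15}).
\end{equation}
Otherwise $|\hat\mu_k-\mu|\ge k^{-2/5}/2$ for large $k$. Then \eqref{eq:density} and $\Em[q_k/q_\beta]=1$ give
\begin{equation}\label{eq:atypical}
\E\big[w(\beta,k);\,|\hat\mu_\beta-\mu|>k^{-2/5}\big]\le(k+1)e^{-k^{1/5}/2}.
\end{equation}
Call the $(k+1)$-st pull \emph{ordinary} if it is $6$-regular, $k-\beta_k\le k^{1/3}$, and $|\hat\mu_{\beta_k}-\mu|\le k^{-2/5}$. Fix $\eps$ and define $k_\pm$ as before. For large $T$, an ordinary pull with $k\ge k_+$ has $q_{\beta_k}\le T^{-1-\eps/2}$ by \eqref{eq:tails}. Consequently
\begin{equation}\label{eq:noordinary}
\E\,\#\{\text{ordinary pulls up to round $T$ with }k\ge k_+\}\le2T^{-\eps/2}.
\end{equation}

\emph{Upper bound.} By \eqref{eq:lln}, there is $M>3/\kappa$ such that $\sum_{k>M\log s}\E q_k\le s^{-2}$ for large $s$. Put $\delta=\eta/(2M)$. Let $\mathcal S$ be the set of $6$-regular $s$ with $m_s\le M\log s$ and $n_s\ge\delta m_s$. Apply Lemma~\ref{lem:reduce} with $t=\lfloor s/\Gamma^6\rfloor$, at the times in $[t,s]$ and at time $A_s$, where $n_{A_s}=m_s$. As $s\to\infty$, this gives
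\begin{align*}
\E p_{A_s}&\le(1+o(1))\,\E[q_{m_s};\,s\in\mathcal S]+O(s^{-1-\eta})\\
&=(1+o(1))\,\E[p_s\,w(n_s,m_s);\,s\in\mathcal S]+O(s^{-1-\eta}).
\end{align*}
The sum over $s<T$ of the last expectation is the expected total of $w(\beta_k,k)$ over the pulls made in rounds $s+1\le T$ with $s\in\mathcal S$. All these pulls have $k\le M\log T$.

Those with backlog above $k^{1/3}$ contribute $o(\log T)$ by Lemma~\ref{lem:long}. The other non-ordinary ones contribute $O(1)$, by summing \eqref{eq:atypical} over $\beta$ and $k$. The ordinary ones contribute at most $(1+o(1))k_+$ by \eqref{eq:typical} and \eqref{eq:noordinary}. Using \eqref{eq:sandwich} and letting $\eps\to0$, we get
\begin{equation}\label{eq:upper}
\limsup\E m_T/\log T\le\gamma/\kappa.
\end{equation}

\emph{Convergence in probability.} Fix $\tau\in(0,1)$ and let $\eps\log T\le k\le M\log T$. By \eqref{eq:upper} and Markov's inequality, the $(k+1)$-st pull occurs by round $T^\tau$ with probability at most $\gamma\tau/(\kappa\eps)+o(1)$. Suppose instead that it occurs in $(T^\tau,T]$ and that $E_{\lceil T^{\tau/2}\rceil}$ holds. Then it is $6$-regular and $\beta_k\ge\eta\tau k/(2M)$. By Lemma~\ref{lem:long} and Hoeffding's inequality, uniformly over such $k$,
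\begin{equation}\label{eq:mostordinary}
\Pb\left(\begin{array}{c}\text{pull $k+1$ occurs by round $T$, but is not}\\ \text{an ordinary pull made after round $T^\tau$}\end{array}\right)\le\frac{\gamma\tau}{\kappa\eps}+o(1).
\end{equation}
For small $\eps$ we may take $k=k_+$. Using \eqref{eq:noordinary} and letting $\tau\to0$ gives $\Pb(m_T>k_+)\to0$. Together with \eqref{eq:lower}, this shows that $m_T/\log T\to1/\kappa$ in probability.

\emph{Lower bound.} Lemma~\ref{lem:reduce}(b), with $t=s$ and at time $A_s$, gives
\[
\E p_{A_s}\ge(1-o(1))\,\E[p_s\,w(n_s,m_s);\ s\text{ regular},\ m_s\le\log^2s]-s^{-1-\eta}.
\]
Sum over $s<T'$, and keep only ordinary pulls made after round $T^\tau$ with $\eps\log T\le k\le k_-$. By \eqref{eq:lower}, applied at horizon $T'$ with $\eps/2$, pull $k_-+1$ occurs by round $T'$ with probability tending to one. So \eqref{eq:typical} and \eqref{eq:mostordinary} yield
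\[
\sum_{s<T'}\E p_{A_s}\ge\Big(1-\frac{\gamma\tau}{\kappa\eps}-o(1)\Big)(k_--\eps\log T).
\]
Let $\tau\to0$ and then $\eps\to0$. By \eqref{eq:sandwich}, $\liminf\E m_T/\log T\ge\gamma/\kappa$. Summing over the suboptimal arms completes the proof.
\end{proof}

\subsection{Capping the backlog}

Define \emph{capped Thompson sampling} as follows. In round $t$, Thompson sampling proposes an arm $i$. If $I_{t-1}(i)<\sqrt{\log t}$, the agent pulls $i$. Otherwise it pulls an arm with the largest posterior mean. This rule needs neither the horizon nor the service distribution.

\begin{theo}\label{thm:cap}
Under Assumption 2, capped Thompson sampling satisfies $\lim_{T\to\infty}R_T/\log T=C^*$.
\end{theo}

\begin{proof}
Appendix~\ref{app:cap} shows that Lemma~\ref{lem:reduce} holds for this algorithm, with $p_s$ now the probability of proposing the arm. Call a pull in round $s+1$ \emph{tame} if $p_s\le2q_{n_s}$ and arm 1 has the strictly largest posterior mean. By the lemma, the expected number of other pulls is finite.

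A tame pull up to round $T$ is an accepted proposal, so its backlog is below $\sqrt{\log T}$. Hence at most $k_++\sqrt{\log T}+1$ such pulls have origin at most $k_+$, and at most $\sqrt{\log T}+1$ have any given origin. As in \eqref{eq:late}, the expected number with origin above $k_+$ is at most
\[
\sum_{k>k_+}\Big(2Te^{-\kappa'k}+(\sqrt{\log T}+1)e^{-ck}\Big)\to0.
\]
Thus $\limsup R_T/\log T\le C^*$ on every instance. The Lai--Robbins bound gives the reverse inequality.
\end{proof}

\section{Discussion}

We have determined the asymptotic regret of Thompson sampling under two classes of queued feedback. Slow service costs nothing to first order, provided that new pulls of a rarely played arm have some chance of being processed promptly. Strict FIFO service in a shared queue removes that chance and multiplies the expected regret by the load. Typical runs do not display the loss, so it could easily be missed in simulations.

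The results are asymptotic and concern a fixed instance. The error terms in Theorem~\ref{thm:fifo} decay very slowly, and we make no claim about the size of the effect at practical horizons. We expect a similar loss under geometrically growing batches, but our proof does not cover them, because it relies on \eqref{eq:dilate}. Service times with infinite mean also remain open.

\appendix

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

Steps 3 and 4 adapt the saturation arguments of \citet{ag12} and \citet{kkm}. Step 1 replaces the quantile lemma of \citet{lancewicki} that is used by \citet{wuwager}.

\emph{Step 1: pulls become observations.} There is an integer $\Gamma$, which may be taken arbitrarily large, such that for every arm $i$ and all $1\le x\le u$,
\begin{equation}\label{eq:deliver}
\Pb\big(m_u(i)\ge2x,\ n_{\Gamma u}(i)<x\mid X\big)\le e^{-x}.
\end{equation}
Under Assumption 1, on this event the arm has more than $x$ pending pulls throughout $(u,\Gamma u]$. The release probabilities sum to at least $\lambda x\log(\Gamma/2)\ge4x$, and \eqref{eq:count} applies. Under Assumption 2, the event implies $A_u>\Gamma u$, which has probability at most $e^{-u}$ for large $\Gamma$.

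\emph{Step 2: the reward array.} Let $N=\lceil(\log t)^{5/4}\rceil$. We claim that there are $\alpha\in(1/2,1)$ and $\eps,c>0$ such that, with probability at least $1-t^{-1-c}$:
\begin{enumerate}
\item[(S1)] $|\hat\mu_{i,k}-\mu_i|\le k^{-1/20}$ for all $i$ and all $k\ge N$;
\item[(S2)] $Q_{1,k}(y_0)\ge t^{-\alpha}$ for all $k\le N$;
\item[(S3)] there are no $i\ne1$ and $j\le k\le N$ with $q_{i,j}\le t^{-\alpha}$ and $q_{i,k}>t^{-\eps}$.
\end{enumerate}
By Hoeffding's inequality, (S1) fails with probability smaller than any power of $t$. On (S1), \eqref{eq:tails} and Pinsker's inequality show that a posterior based on $k\ge N$ rewards has mass at most $2e^{-2k^{0.9}}$ outside $\mu_i\pm2k^{-1/20}$.

If (S2) fails at $k$, then \eqref{eq:tails} gives $\hat\mu_{1,k}<y_0$ and $k\kl(\hat\mu_{1,k},y_0)\ge(\alpha-o(1))\log t$. For $z\le y_0$ we have
\[
\kl(z,y)\ge\kl(z,y_0)+\kl(y_0,y)\ge(1+c_1)\kl(z,y_0)
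\]
for some $c_1>0$, because $\kl(z,y_0)$ is bounded. Each of the $O(N^2)$ offending pairs $(k,S_k)$ thus has probability at most $t^{-\alpha(1+c_1)+o(1)}$.

For (S3), fix $i,j,k$. By the martingale property, the offending event has $\Pm$-probability at most $t^{\eps-\alpha}$. Since $q_{i,j}\ge(1-y)^{j+1}$, it forces $k\ge j\ge c_2\log t$, where $c_2$ does not depend on $\alpha$ or $\eps$. If $\eps<c_2\kl(y_0,y)$, it also forces $\hat\mu_{i,k}>y_0$. The density \eqref{eq:density} is then at most $t^{-c_2\kl(y_0,\mu_2)+o(1)}$.

Taking $\eps$ small and $\alpha$ close to one proves the claim. From now on we condition on an array that satisfies (S1)--(S3).

\emph{Step 3: the optimal arm.} Put $x=\lceil t^{(1-\alpha)/2}\rceil$ and $t_r=(2\Gamma)^rt$. Epoch $r$ consists of the rounds $(t_r,t_{r+1}]$. Call an arm \emph{short} in epoch $r$ if it has fewer than $x$ observations at time $t_r$.

Suppose arm 1 is short. In each round, with probability at least $t^{-\alpha}/2$, its sample exceeds $y_0$ and the samples of all non-short arms are below $y_0$. In that case a short arm is pulled. By \eqref{eq:count}, except with probability $e^{-x}$, some short arm has at least $2x$ pulls by time $2t_r$. By \eqref{eq:deliver}, except with probability $Ke^{-x}$, it is no longer short in the next epoch. Hence $n_{t_K}(1)\ge x$ except with probability $O(e^{-x})$. From then on, the sample of arm 1 lies within $\delta=2x^{-1/20}$ of $y$ with conditional probability at least $1-2e^{-2x^{0.9}}$.

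\emph{Step 4: the other arms.} For $i\ne1$ let $k_i=\min\{k:q_{i,k}\le t^{-\alpha}\}$, so that $c_2\log t\le k_i\le N$. Now call a suboptimal arm short while it has fewer than $k_i$ observations. By (S1) and (S3), an arm that is no longer short has posterior mass at most $t^{-\eps}$ above $y$ at all later times. A short arm has mass at least $t^{-\alpha}/2$ above $y+\delta$.

So, as long as a short arm exists, one is pulled with probability at least $t^{-\alpha}/4$ in each round. As in Step 3, in each epoch some arm ceases to be short, except with probability $O(e^{-x})$. None is short at time $t_{2K}$.

\emph{Step 5: conclusion.} Let $s\ge t_{2K}$. Every suboptimal arm has $n_s\ge c_2\log t$, and
\[
Q_{n_s}(y+\delta)\big(1-Kt^{-\eps}-2e^{-2x^{0.9}}\big)\le p_s\le Q_{n_s}(y-\delta)+2e^{-2x^{0.9}}.
\]
If $n_s\le x^{1/40}$, both sides equal $q_{n_s}(1+O(t^{-c}))$, since $q_{n_s}\ge(1-y)^{n_s+1}$. If $n_s\ge N$, the right side is smaller than any power of $t$.

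For (d), arm 1 has posterior mean $y+O(\delta)$. An arm with $n_s\ge N$ is handled by (S1). For an arm with $n_s<N$, the bound $q_{n_s}\le t^{-\eps}$ and \eqref{eq:tails} give $y-\hat\mu_{n_s}\ge c(\log t)^{-1/8}$, while $|\pi_{n_s}-\hat\mu_{n_s}|=O(1/\log t)$.

These conclusions hold for all $s\ge t^{1+o(1)}$ with probability at least $1-2t^{-1-c}$. The lemma follows by applying them with $\lceil t^{1-c'}\rceil$ in place of $t$, for a small $c'>0$, and choosing $\eta$ small. \qed

\section{Proof of Lemma~\ref{lem:D}}\label{app:D}

We first set up a local approximation that is also used in Appendix~\ref{app:long}. Fix $0<\eps<\min(\mu,y-\mu)/2$. Call a prefix $(X_1,\dots,X_b)$ \emph{admissible} if
\[
\vartheta:=S_b/b\in[\eps,y-\eps]\qquad\text{and}\qquad\max_{j\le b}q_b/q_j\le e^{b^{1/8}}.
\]
Let $\Pb^b$ be the law under which the arm's first $b$ rewards equal this prefix and its later rewards are i.i.d.\ Bernoulli($\vartheta$). Let $H$ be an integer in $[b^{1/6},b^{1/5}]$. The following statements hold for large $b$, uniformly over admissible prefixes.
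\begin{enumerate}
\item[(B1)] For $b\le j\le k\le b+3H$, the ratio $q_k/q_j$ is within a factor 2 of
\[
\prod_{l=j+1}^k\Big(\frac y\vartheta\Big)^{X_l}\Big(\frac{1-y}{1-\vartheta}\Big)^{1-X_l}.
\]
This follows from \eqref{eq:bayes}, since $\pi_l=\vartheta+O(H/b)$, $\pi_l^+=y+O(1/b)$ and $H^2/b\to0$.

\item[(B2)] Given the prefix, the $\Pm$-law of the next $3H$ rewards has density at most 2 with respect to $\Pb^b$, for the same reason. The same holds for their $\Pb$-law if $|\vartheta-\mu|\le b^{-1/4}$, since $Hb^{-1/4}\to0$.

\item[(B3)] By Markov's inequality, the second admissibility condition fails with $\Pm$-probability at most $(b+1)e^{-b^{1/8}}$. Let $\mathcal A_b$ be the event that the prefix is admissible and $|\vartheta-\mu|\le b^{-1/4}$. By \eqref{eq:density} and Hoeffding's inequality, $\Pb(\mathcal A_b^c)\le e^{-b^{1/9}}$.

\item[(B4)] $\E^bD_k^{0.9}\le C$ for $b+H\le k\le b+3H$. Indeed, each factor in (B1) has $0.9$-th moment $\varphi=y^{0.9}\vartheta^{0.1}+(1-y)^{0.9}(1-\vartheta)^{0.1}\le1-c$. Treating $j\ge b$ and $j<b$ separately,
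\[
\E^bD_k^{0.9}\le2\sum_{l\ge0}e^{l^{1/10}}\varphi^l+2e^{k^{1/10}+b^{1/8}}\varphi^H\le C.
\]
\end{enumerate}

Now let $k$ be large, $H=\lceil k^{0.19}\rceil$ and $b=k-H$. By (B2) and (B4), $\E[D_k^{0.9};\mathcal A_b]\le C$. By \eqref{eq:density} and the martingale property, $\E D_k\le(k+1)^2e^{k^{1/10}}$. H\"older's inequality and (B3) then give $\E[D_k^{0.9};\mathcal A_b^c]\to0$. \qed

\section{Proof of Lemma~\ref{lem:Z}}\label{app:Z}

Condition on $X$. Suppose that $n_u=j$ at some stopping time $u$. Consider the event that no release of the arm occurs in the next $2v$ rounds, that these rounds end by time $t$, and that all the times involved are regular.

By \eqref{eq:count}, except with probability $e^{-vq_j/8}$, on this event the first $v$ rounds produce more than $vq_j/8$ pulls. Each of the next $v$ rounds then has a release with probability at least $\lambda vq_j/(8t)$. So the event has probability at most
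\begin{equation}\label{eq:hold}
e^{-vq_j/8}+e^{-\lambda v^2q_j/(8t)}\le\frac{Ct}{v^2q_j}.
\end{equation}

Let $t$ be a large power of two and $k\le\log^2(2t)$. Suppose that every integer in $[t/2,t]$ is regular and $n_t\le k$. Put $v_j=\lceil t/(20(k-j+1)^2)\rceil$. Since $\sum_{j\le k}(2v_j+1)<t/2$, the observation count must stay at some $j\le k$ for $2v_j$ rounds after its first visit to $j$ in $[t/2,t]$. By \eqref{eq:hold} and the definition of $D_k$, this has probability at most
\[
\sum_{j\le k}\frac{C(k-j+1)^4}{tq_j}\le\frac{CD_k}{tq_k}.
\]
For bounded $t$, the last bound is trivially valid. If $r_k>zD_k$, the situation just described occurs for some power of two $t>zD_k/(2q_k)$. Summing over these $t$ gives $\Pb(r_k>zD_k\mid X)\le C/z$. Hence $\E r_k^{0.9}\le C\,\E D_k^{0.9}\le C$.

Next let $x$ be a large even integer, and suppose $r_k\le x^{3/2}$. All settled pulls with origin $k$ then occur by round $2x^{3/2}/q_k$. After $x/2$ of them, and up to that round, the observation count leaves $k$ with probability at least $\lambda q_k/(4\sqrt x)$ per round. So it stays at $k$ for more than $x/(16q_k)$ further such rounds with probability at most $Ce^{-c\sqrt x}$.

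Over at most $x/(16q_k)$ rounds, the conditional probabilities of settled pulls with origin $k$ sum to at most $x/8$. By \eqref{eq:count}, they produce $x/2$ more pulls with probability at most $e^{-x/4}$. Therefore
\[
\Pb(Z_k>x)\le\Pb(r_k>x^{3/2})+Ce^{-c\sqrt x}\le Cx^{-1.35},
\]
which bounds $\E Z_k^{5/4}$. \qed

\section{Proof of Lemma~\ref{lem:long}}\label{app:long}

We show that bursts of size $x$ occur with frequency $o(1/(x\log x))$ per observation. This precision is needed because $\sum1/(x\log x)$ over $k^{1/3}\le x\le k$ does not tend to zero. The idea is that a burst of size $x$ must be triggered by an earlier one of size about $\log x$. We make this a recursion and apply it twice.

\subsection{Three exceptional events}

For a time $t$, put $\Lambda_t=\sum_{u=B_t}^tq_{n_u}$.

\begin{lemm}\label{lem:exc}
Conditionally on any reward array $X$, the following hold for all $k,\ell,z\ge1$ and $x\ge2$.
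\begin{enumerate}
\item[(a)] The probability that some $1$-regular pull with origin $k$, made in a round $t+1$, has $I_{B_t}>\ell$ is at most $4\gamma D_ke^{-\ell^{1/10}}$.
\item[(b)] The probability that some $2$-regular $s$ has $n_s=k$ and $sq_k>z$ is at most $CD_k/z$.
\item[(c)] The probability that some $1$-regular pull with origin $k$ and backlog in $[x/2,x]$, made in a round $t+1$, has $\Lambda_t\notin[x/16,16x]$ is at most $2e^{-x/4}$.
\end{enumerate}
\end{lemm}

\begin{proof}
All expectations are conditional on $X$. Since there is at most one $(j+1)$-st pull,
\begin{equation}\label{eq:one}
\E\sum_sp_s\one\{m_s=j\}\le1.
\end{equation}

(a) By \eqref{eq:dilate}, the expected number of such pulls is at most
\[
2\gamma\,\E\sum_sq_k\one\{s\text{ regular},\ m_s=k,\ I_s>\ell\}.
\]
In each term, $q_k\le D_ke^{-\ell^{1/10}}q_{n_s}\le2D_ke^{-\ell^{1/10}}p_s$. Now use \eqref{eq:one}.

(b) Put $u=B_s$ and $j=n_u$. By \eqref{eq:service} there are at least $cs$ times $v\in[B_u,u)$. Each is regular, with $j\le m_v\le k$ and $n_v\le j$. Hence
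\[
\sum_vp_v\one\{j\le m_v\le k\}\ge cz\,e^{(k-j)^{1/10}}/D_k.
\]
For fixed $j$, the left side has mean at most $k-j+1$ by \eqref{eq:one}. Apply Markov's inequality and sum over $j\le k$.

(c) Let $\sigma_k$ be the round of the $k$-th pull. Then $\sigma_k\le B_t<\sigma_{k+1}$. The rounds $(\sigma_k,t+1]$ contain at most $x+1$ pulls, and the rounds $(\sigma_{k+1},t+1]$ contain at least $x/2$. Apply \eqref{eq:count} from these two stopping times. Except with probability $2e^{-x/4}$, we get $\sum_{u=B_t}^tp_u\in[x/8,8x]$. Regularity converts $p_u$ to $q_{n_u}$.
\end{proof}

\subsection{The tail of a burst}

\begin{lemm}\label{lem:burst}
In the setting of Appendix~\ref{app:D}, let $b$ be large, the prefix admissible, and $b^{1/4}\le x\le b^2$. Then
\[
\Pb^b\big(\text{some $6$-regular pull has origin in $[b+2H,b+3H)$ and backlog at least $x$}\big)\le CH\psi(x),
\]
where $\psi(x)=1/\big(x\log x\,(\log\log x)^{1/3}\big)$.
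\end{lemm}

\begin{proof}
For a nonempty integer interval $J$ and large $x$, define
\begin{align*}
U_d(J,x)&=\Pb^b(\text{some $d$-regular pull has origin in $J$ and backlog}\ge x),\\
\Phi_d(J,x)&=\E^b\#\{\text{$d$-regular pulls with origin in $J$ and backlog in }[x/2,x]\}.
\end{align*}
Let $\ell=\ell(x)=\lceil(\log x)^{20}\rceil$, and let $J^x$ be $J$ extended to the left by $\ell(x)$. We start from $[b+2H,b+3H)$ and extend boundedly often, by polylogarithmic amounts. All intervals thus stay inside $[b+H,b+3H]$, where (B1) and (B4) apply. By (B4), the event in Lemma~\ref{lem:exc}(a) has $\Pb^b$-probability at most $Ce^{-0.9\log^2x}\le x^{-100}$ for each origin.

Distinct pulls have distinct values of origin plus backlog. Therefore
\begin{equation}\label{eq:trivial}
\#\{\text{pulls with origin in $J$ and backlog in }[h,h+v]\}\le|J|+v.
\end{equation}

\emph{Step 1: a burst contains many pulls.} Take a $(d+1)$-regular pull in round $t+1$ with origin in $J$ and backlog at least $x$. Outside the events of Lemma~\ref{lem:exc}(a), $I_u$ climbs from at most $\ell$ to at least $x$ as $u$ runs from $B_t$ to $t$. It rises only by unit steps, each caused by a pull. So at least $x/3$ pulls in this period have backlog in $[x/2,x]$. They are $d$-regular and have origin in $J^x$. Thus
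\begin{equation}\label{eq:U}
U_{d+1}(J,x)\le3\Phi_d(J^x,x)/x+|J|x^{-100}.
\end{equation}
Now let $h$ be large and let $v\ge\ell(h)$ be an integer. Split $J$ into blocks of length $v$, the last possibly shorter. The extended blocks have bounded overlap, so \eqref{eq:trivial} and \eqref{eq:U} give
\begin{multline}\label{eq:window}
\E^b\#\{\text{$(d+1)$-regular pulls with origin in $J$ and backlog in }[h,h+v]\}\\
\le C\frac vh\Phi_d(J^h,h)+Cv|J|h^{-100}.
\end{multline}

\emph{Step 2: going back through the queue.} Let $d\ge1$. We bound $\Phi_{d+2}(J,x)$. At most $x+1$ of the counted pulls share an origin, so discarding the events of Lemma~\ref{lem:exc}(a) and (c) costs at most $|J|/x$. Let $\mathcal T$ be the set of $(d+1)$-regular $s$ with $m_s\in J$ and $I_s\le\ell$. Writing $s=B_t$,
\begin{equation}\label{eq:back}
\Phi_{d+2}(J,x)\le2\sum_t\E^b\big[q_{m_s};\ s\in\mathcal T,\ t\le\Gamma s,\ \Lambda_t\in[x/16,16x]\big]+|J|/x.
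\end{equation}

Fix $t$. Condition on all service times, which determines $s$, and on $\F_s$. Put $n=n_s$ and $I=I_s$. The pending rewards $X_{n+1},\dots,X_{n+I}$ are i.i.d.\ Bernoulli($\vartheta$). The weights
\[
\omega_l=q_n\,\#\{u\in[s,t]:m_{B_u}=n+l\},\qquad 0\le l\le I,
\]
are determined by the conditioning, and $\Lambda_t=\sum_l\omega_lq_{n+l}/q_n$.

Let $V_l$ be the log-likelihood ratio of Bernoulli($y$) to Bernoulli($\vartheta$) for the first $l$ pending rewards. By (B1) and a change of measure, the conditional expectation of $q_{m_s}\one\{\Lambda_t\in[x/16,16x]\}$ is at most $2q_n\Pi$, where
\[
\Pi=\Pb_y\Big(\sum_{l=0}^I\omega_le^{V_l}\in[x/32,32x]\Big)
\]
and $\Pb_y$ makes the pending rewards i.i.d.\ Bernoulli($y$).

\emph{Step 3: discarding extreme weights.} We have $\sum_l\omega_l\le\Gamma sq_n$. If $I\ge1$, then $B_u$ takes every value in $[\sigma_{m_s},s]$ as $u$ runs over $[s,t]$, so $\omega_I\ge(s-\sigma_{m_s}+1)q_n$. Put $z=(\log x)^{100}$. Call $s\in\mathcal T$ \emph{bad} if
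\[
sq_{n_s}>z\qquad\text{or}\qquad(s-\sigma_{m_s}+1)q_{n_s}<1/z.
\]
Using $\Pi\le1$ and \eqref{eq:dilate}, bad times contribute at most $C\,\E^b\sum_{s\text{ bad}}q_{n_s}$ to \eqref{eq:back}.

For the first kind, use $q_{n_s}\le2p_s$ and count the resulting pulls. Each origin in $J^x$ has at most $\ell+1$ of them. By Lemma~\ref{lem:exc}(b) and (B4), it has any with probability at most $Cz^{-0.9}$. For the second kind, each of the at most $|J|(\ell+1)$ possible pairs $(n_s,m_s)$ contributes at most $1/z$. Since $|J^x|\le2\ell|J|$, the total is at most $C|J|\ell^2z^{-0.9}\le C|J|(\log x)^{-50}$.

\emph{Step 4: a random walk estimate.} Suppose $s$ is not bad. Then $\sum_l\omega_l\le\Gamma z$, and $\omega_I\ge1/z$ if $I\ge1$. Under $\Pb_y$, the walk $V$ has bounded steps and drift $\kl(y,\vartheta)\in[c,C]$. Put
\[
h_0=\frac{\log x}{\kl(y,\vartheta)},\qquad v_0=C_0\sqrt{\log x\,\log\log x},
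\]
where $C_0$ is a large constant. We claim that
\begin{equation}\label{eq:Pi}
\Pi\le C(\log x)^{-1/2}\one\{|I-h_0|\le v_0\}+(\log x)^{-100}.
\end{equation}

If $I<h_0-v_0$, the event defining $\Pi$ requires $\max_{l\le I}V_l\ge\log x-\log(32\Gamma z)$. If $I>h_0+v_0$, it requires $V_I\le\log x+\log(32z)$. Since $\log z=o(v_0)$, Hoeffding's maximal inequality bounds either probability by $e^{-cv_0^2/h_0}\le(\log x)^{-100}$.

If $|I-h_0|\le v_0$, put $g=\lfloor I/2\rfloor$. Except with probability $x^{-c}$, we have $\max_{l\le g}V_l\le\frac34\log x$, so the terms with $l\le g$ sum to at most $x/64$. The other terms sum to $e^{V_g}Y$, where $Y$ is independent of $V_g$. Given $Y$, the condition $e^{V_g}Y\in[x/64,32x]$ restricts a $\mathrm{Bin}(g,y)$ variable to $O(1)$ values. This has probability $O(g^{-1/2})$, which proves \eqref{eq:Pi}.

\emph{Step 5: the recursion.} The right side of \eqref{eq:Pi} is $\F_s$-measurable. Insert it into \eqref{eq:back}, and use \eqref{eq:dilate}, the bound $q_{n_s}\le2p_s$ and \eqref{eq:one}. We obtain
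\[
\Phi_{d+2}(J,x)\le\frac{C}{\sqrt{\log x}}\,\E^b\#\left\{\begin{array}{c}\text{$(d+1)$-regular pulls with origin in $J^x$}\\ \text{and backlog within $v_0$ of $h_0$}\end{array}\right\}+\frac{C|J|}{(\log x)^{5}}.
\]
Apply \eqref{eq:window} with $h=h_0-v_0\asymp\log x$ and $v=\lceil2v_0\rceil$. This gives
\[
\Phi_{d+2}(J,x)\le C\frac{\sqrt{\log\log x}}{\log x}\,\Phi_d\big((J^x)^h,h\big)+\frac{C|J|}{(\log x)^{5}}.
\]

Start from \eqref{eq:U} with $d=5$, and use this recursion twice. We arrive at $\Phi_1$ on an interval of length at most $2H$, at a scale of order $\log\log x$. By \eqref{eq:trivial}, this is at most $CH$. Hence
\[
U_6\big([b+2H,b+3H),x\big)\le\frac{CH}{x}\cdot\frac{\sqrt{\log\log x}}{\log x}\cdot\frac{\sqrt{\log\log\log x}}{\log\log x}\le CH\psi(x).\qedhere
\]
\end{proof}

\subsection{Completing the proof}

Fix a small $\eps>0$, and let $H=\lceil k^{0.19}\rceil$. Cover $[\delta k,k-k^{1/3})$ by those blocks $J_b=[b+2H,b+3H)$ that meet it, with $b$ a multiple of $H$. On $L_k\cap\{\beta_k\in J_b\}$, the event of Lemma~\ref{lem:burst} occurs with $x=(k-b)/2$. That event involves only the first $b+3H$ rewards of the arm, so (B2) applies to it. Moreover,
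\begin{equation}\label{eq:sum}
\sum_bH\psi\big((k-b)/2\big)\le C\int_{k^{1/3}/4}^k\psi(x)\,dx\le C(\log\log k)^{-1/3}\to0.
\end{equation}
Together with (B3), this proves $\Pb(L_k)\to0$.

For the weighted statement we change measure. If $\hat\mu_k\le y_0$, the binomial sum in \eqref{eq:tails} is dominated by a geometric series, so $q_k\le Cf_k(S_k,y)$. Also $q_\beta\ge(1-y)f_\beta(S_\beta,y)$. For each reward sequence $x_1,\dots,x_k$, direct cancellation gives
\[
\Pb(x_1,\dots,x_k)\frac{f_k(S_k,y)}{f_\beta(S_\beta,y)}
=(\beta+1)\,\Pm(x_1,\dots,x_\beta)\,\Pb_y(x_{\beta+1},\dots,x_k)\,f_k(S_k,\mu).
\]
We have the standard bound $f_k(s,\mu)\le Ck^{-1/2}e^{-c(s-k\mu)^2/k}$. By Hoeffding's inequality, the $\Pb_y$-average of $f_k(S_k,\mu)$ over the last $k-\beta$ rewards is at most $Ck^{-1/2}e^{-c\zeta(\beta,k)^2/k}$, where
\[
\zeta(\beta,k)=S_\beta+(k-\beta)y-k\mu.
\]
The remaining sequences satisfy $\E[q_k/q_\beta;\,\hat\mu_k>y_0]\le(k+1)e^{-ck}$ by \eqref{eq:density}.

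The event $L_k\cap\{\beta_k=\beta\}$ involves only the first $\beta$ rewards of the arm. Summing over $\beta$, we obtain
\begin{equation}\label{eq:weighted}
\E[w(\beta_k,k);L_k]\le C\sqrt k\;\Em\big[e^{-c\zeta(\beta_k,k)^2/k};L_k\big]+o(1),
\end{equation}
with constants that do not depend on $\eps$. We split the right side into three cases.

\emph{Case 1: $\hat\mu_{\beta_k}>y_0$.} Here $\zeta(\beta_k,k)\ge k(y_0-\mu)$, so the contribution is exponentially small.

\emph{Case 2: $2\eps\le\hat\mu_{\beta_k}\le y_0$.} If $\beta_k\in J_b$, then $\hat\mu_b\in[\eps,y-\eps]$ and $|\zeta(\beta_k,k)-\zeta(b,k)|\le3H\le\sqrt k$. We may thus replace $\zeta(\beta_k,k)$ by $\zeta(b,k)$ after changing the constants. Inadmissible prefixes are negligible by (B3).

Since $S_b$ is uniform under $\Pm$, we have $\sqrt k\,\Em e^{-c\zeta(b,k)^2/k}\le Ck/b\le C$. Now condition on the prefix and use (B2) and Lemma~\ref{lem:burst}. The contribution is at most a constant times the sum in \eqref{eq:sum}, plus $o(1)$. It tends to zero.

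\emph{Case 3: $\hat\mu_{\beta_k}<2\eps$.} Here we sum over $k\in[n,2n]$. By \eqref{eq:bayes}, the conditional $\Pm$-mean of $(q_{l+1}/q_l)^{1/2}$ is always at most 1, and it is at most $1-c$ when $\pi_l\le y/2$. If $j$ is large and $\hat\mu_j<2\eps$, then $\pi_l\le5\eps\le y/2$ for all $l\in[j/2,j]$. It follows that
\[
\Em[(q_j/q_{j'})^{1/2};\,\hat\mu_j<2\eps]\le C(1-c)^{(j-j')/2}\quad(j'\le j),
\qquad\text{so}\qquad
\Em[D_j^{1/2};\,\hat\mu_j<2\eps]\le C.
\]
Apply Lemma~\ref{lem:exc}(a) with $\ell=\sqrt n$. Outside an event of $\Pm$-probability $O(n^{-10})$, every pull in this case, made in a round $t+1$, has $I_{B_t}\le\sqrt n$. We may also assume $k-\beta_k>\mu n/2$, because otherwise $\zeta(\beta_k,k)\le-\mu k/4$ when $\eps\le\mu/8$.

Consider two remaining indices $k<k'$, with pulls in rounds $t+1<t'+1$. If $\beta_{k'}>k$, then $\beta_{k'}-\beta_k>\mu n/2$. If $\beta_{k'}\le k$, then $B_{t'}\le t$, and hence $\beta_{k'}-\beta_k\le I_{B_{t'}}\le\sqrt n$. The origins therefore form at most $1+4/\mu$ groups, each of diameter at most $\sqrt n$.

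In a group with smallest origin $\beta$, we have $|\zeta(\beta_k,k)-\zeta(\beta,k)|\le\sqrt n$, and $\zeta(\beta,k)$ is affine in $k$ with slope $y-\mu>0$. So the sum of $\sqrt k\,e^{-c\zeta(\beta_k,k)^2/k}$ over the remaining indices is at most $Cn$, with $C$ independent of $\eps$. This sum is empty unless $\inf_{j\ge\delta n}\hat\mu_j<2\eps$, an event whose $\Pm$-probability tends to $2\eps$.

Combining the three cases with \eqref{eq:weighted},
\[
\limsup_{n\to\infty}\frac1n\sum_{k=n}^{2n}\E[w(\beta_k,k);L_k]\le C\eps,
\]
where $C$ does not depend on $\eps$. Letting $\eps\to0$ and summing over dyadic ranges proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:reduce} for the Capped Algorithm}\label{app:cap}

We follow Appendix~\ref{app:reduce}, on the event that $A_u\le\Gamma u$ for all $u\ge t$. This event has probability $1-O(e^{-t})$, and on it every pull made by time $2t_r$ is released by time $t_{r+1}$.

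Suppose an arm is proposed at least $2x$ times during $(t_r,2t_r]$. Either all these proposals are accepted, or at some point the arm has at least $\sqrt{\log t}$ pending pulls. In both cases it gains at least $\sqrt{\log t}$ observations during the epoch. We use this in a three-stage argument.

First, run Step 3 with ``short'' meaning fewer than $N$ observations, and with proposals in place of pulls. While arm 1 is short, some short arm gains $\sqrt{\log t}$ observations in each epoch. So arm 1 has $N$ observations after $O((\log t)^{3/4})$ epochs.

Second, run Step 3 as written. By (S1), an arm with the largest posterior mean is now either arm 1 or an arm with fewer than $N$ observations. Hence, while arm 1 is short, a short arm is pulled whenever a short arm is proposed. So arm 1 has $x$ observations after $K$ more epochs.

Third, run Step 4 with proposals in place of pulls. In each epoch, some arm ceases to be short or some short arm gains $\sqrt{\log t}$ observations. This stage also takes $O((\log t)^{3/4})$ epochs.

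Each epoch fails with probability $O(e^{-x})$, and all stages end by time $t\,(2\Gamma)^{O((\log t)^{3/4})}=t^{1+o(1)}$. Step 5 now applies without change. \qed

\end{document}
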